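\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newlist{parts}{enumerate}{1}
\setlist[parts]{label={\bf\Roman*.},ref=\Roman*,itemsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dl}{\frac{d\lambda}{\lambda}}

\begin{document}

\title{The Smoothed Complexity of Dependent Regularizers:\\
A Two-Thirds Law for the Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of total variation denoising on a graph is piecewise linear in
the regularization parameter, and the number of its knots governs the cost of
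computing the whole path. We determine how large this number can be when the
graph, its weights and the signal are arbitrary, but the observations are
noisy.

Suppose the graph has $n$ vertices and $m$ edges, and the observations are
independent on $[0,1]$ with densities at most $\phi$. We prove that the
expected number of knots is $O((\phi mn)^{2/3})$ up to logarithmic factors,
with no dependence on the weights. The bound extends to Gaussian noise and to
all symmetric submodular penalties. At a fixed noise level it is
$\tilde O(n^{4/3})$ for image grids, and we improve it to $\tilde O(n)$ for
graphs of bounded treewidth.

We then construct graphs with $(\phi mn)^{2/3}n^{-o(1)}$ expected knots for all
$m\ge n$ and $2\le\phi\le n^2/m$. The exponent $2/3$ is therefore exact in
each of the three parameters.
\end{abstract}

\section{Introduction}

Penalties that tie neighboring variables together are a standard tool for
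estimating images, genomic profiles and signals on networks. The right
strength of the penalty is seldom known in advance, so one would like to have
the solution for every strength at once. Koepke and Meila \cite{KM} develop the
submodular structure of these models with that goal in mind, and announce path
algorithms for problems with millions of variables.

Any such algorithm depends on a prior question: how large is the path? On an
unweighted chain, groups of equal variables only merge, and the path has fewer
than $n$ knots. On other graphs groups also split, and the same variables can
merge and split many times. The level sets of the solution solve a parametric
minimum cut problem, and problems of that kind can have exponentially many
breakpoints \cite{Carstensen}.

Our primary contribution is to answer this question in the setting for which
the estimator was designed, namely a fixed signal observed with independent
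noise. We perturb nothing else. We give upper and lower bounds that match up to
a factor $n^{o(1)}$. For sparse graphs and a constant noise level, the answer
is $n^{4/3+o(1)}$.

Section \ref{sec:models} describes the models, and section \ref{sec:outline}
states the results together with the background they need. The upper bounds
occupy sections \ref{sec:structure}--\ref{sec:upper}, and the matching
construction is in section \ref{sec:lower}.

\section{Overview of Regularization Paths and Noise Models}
\label{sec:models}

Let $V=\{1,\dots,n\}$. For $y\in\Reals^n$ and $S\subseteq V$, write
$y(S)=\sum_{i\in S}y_i$ and $\bar y_S=y(S)/|S|$. Throughout, $f:2^V\to\Reals$ is
submodular and \emph{symmetric}, so $f(S)=f(V\setminus S)$, with
$f(\emptyset)=0$. Such a function is nonnegative. With $\hat f$ its Lov\'asz
extension, we study
\begin{equation}
  u(\lambda)=\operatorname*{argmin}_{u\in\Reals^n}\;
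  \tfrac12\|u-y\|_2^2+\lambda\hat f(u),\qquad\lambda>0.
  \tag{$\mathcal R$}\label{eq:R}
\end{equation}
The path $u(\cdot)$ is continuous and piecewise linear. A \emph{knot} is a
value of $\lambda$ at which its slope changes, and $N$ denotes the number of
knots.

\subsection{Graph Structured Penalties}

The main example is the cut function of a graph with edge weights $w_{ij}>0$.
Then $\hat f(u)=\sum_{ij}w_{ij}|u_i-u_j|$, and \eqref{eq:R} is the graph fused
LASSO, or discrete total variation denoising \cite{ROF,FHHT}. Exact path
algorithms are given in \cite{Hoefling,TT}. For other penalties, the role of
the graph is played by the following object.

\begin{definition}[Interaction Graph]
A graph $G$ on $V$ is an \emph{interaction graph} of $f$ if
\begin{equation}\label{eq:additive}
  f(S\cup A)+f(S\cup B)=f(S)+f(S\cup A\cup B)
\end{equation}
whenever $S,A,B$ are disjoint and no edge of $G$ joins $A$ to $B$.
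\end{definition}

A cut function has its own graph as an interaction graph. For a sum of terms on
hyperedges or image patches, one joins the variables that share a term. The
complete graph works for every $f$.

\subsection{Noisy Observations}

We follow smoothed analysis \cite{ST}, in the form introduced by Beier and
V\"ocking \cite{BV}.

\begin{definition}[Smooth Observations]
The vector $y$ is \emph{$\phi$-smooth} if its coordinates are independent, take
values in $[0,1]$, and have densities bounded by $\phi$.
\end{definition}

For instance, any signal in $[\frac14,\frac34]^n$ plus centered uniform noise of
width $1/\phi\le\frac12$ is $\phi$-smooth. Thus $\phi\ge1$ measures the ratio of
the signal range to the noise level. The interval $[0,1]$ is only a
normalization, since shifting or scaling $y$ does not change $N$.

\section{Background and Outline of Main Results}
\label{sec:outline}

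Our first result bounds the whole path, uniformly over the values of $f$. The
implied constants are absolute.

\begin{theorem}[Upper Bounds]\label{th:upper}
Let $f$ have an interaction graph with $n$ vertices, $m\ge1$ edges and
treewidth $\mathrm{tw}$, and let $y$ be $\phi$-smooth. Then
\begin{parts}
\item $\E N=O\big((\phi mn)^{2/3}\log^{4/3}(n\phi)\big)$.
\item $\E N=O\big(n\sqrt{\phi m}\,\log(n\phi)\big)$.
\item $\E N=O\big(\phi\,n\,\mathrm{tw}\,\log^3(n\phi)\big)$.
\item The same bounds hold for $y\sim\mathcal N(\theta,\sigma^2I)$ with any
  $\theta\in[0,1]^n$, on setting $\phi=1/\sigma+2\sqrt{\ln n}$.
\end{parts}
\end{theorem}

Up to logarithms, part II is better than part I exactly when $\phi>n^2/m$. Our
second result shows that part I is tight everywhere below this threshold.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $m\ge n$ and $1\le\phi\le n^2/m$. Let the noise variables $\varepsilon_i$ be
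i.i.d., symmetric, have a density, and satisfy
$\E e^{a\varepsilon_i}\le e^{a^2/(2\phi^2)}$ for all real $a$. There is a weighted
graph with at most $n$ vertices and at most $m$ edges, and a signal $\theta$ with
entries in $[\frac14,\frac34]$, such that the total variation path of
$y=\theta+\varepsilon$ has
\[
  \E N\ge(\phi mn)^{2/3}\,n^{-o(1)}.
\]
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $m$, $\phi$ and the
noise distribution.
\end{theorem}

The hypothesis covers Gaussian noise with $\sigma=1/\phi$, and uniform noise of
width $1/\phi$. The two theorems therefore give the following.

\begin{corollary}[Two-Thirds Law]
For $m\ge n$ and $2\le\phi\le n^2/m$, the supremum of $\E N$ over weighted graphs
with at most $n$ vertices and $m$ edges, and over $\phi$-smooth observations, is
$(\phi mn)^{2/3}n^{\pm o(1)}$.
\end{corollary}

\subsection{Outline}

At each knot two groups $A$ and $B$ merge or separate. We give the knot the
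\emph{strength} $|A||B||\bar y_A-\bar y_B|$. Section \ref{sec:structure} shows,
by packing triangles in the plane, that the strengths sum to at most $n^2$.
Sections \ref{sec:noise} and \ref{sec:upper} show that each edge takes part in
only $\tilde O(\phi\sqrt q)$ knots of strength at most $q$, in expectation.
Hence $\E N\le n^2/q+\tilde O(\phi m\sqrt q)$, and balancing the two terms
gives the exponent $2/3$. Section \ref{sec:lower} makes both estimates tight at
once. The longer proofs are collected in the appendix.

\subsection{Related Work}

The closest work is that of Bento, Furmaniak and Ray \cite{BFR}. They show that
weighted chains have $\Theta(n^2)$ knots in the worst case, in contrast to the
linear bound for unweighted chains \cite{FHHT,Hoefling}. They observe linear
growth on random inputs, and ask under which stochastic models a linear bound
holds. Part III of theorem \ref{th:upper} gives such a model, up to logarithms,
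for arbitrary weights and for all trees.

For general graphs, the best estimate we know how to extract from the
literature comes from bicriteria optimization. For any family of subsets of $V$,
the expected number of Pareto optima of one $\phi$-smooth linear objective and
one arbitrary objective is $O(\phi n^2)$ \cite{BRRV}. Applied to each
cardinality, this bounds the number of superlevel sets along the path by
$O(\phi n^3)$. For the LASSO with a general design, the path can be exponential
\cite{MY}, and polynomial smoothed bounds are proved in \cite{LS,Sharma}. Those
results perturb the design matrix, which would destroy the graph structure here.

Several of our tools have precedents. Conditioning on all but one random input
is standard in smoothed analysis \cite{BV}, and Sharma \cite{Sharma} combines it
with a zero-crossing formula. Counting parametric solutions by their objective
values is used for integer data in \cite{Carstensen,MW}. Our bound on total
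strength is analogous to Serre's weighted count of particle collisions
\cite{Serre}, though the proof is different. The lower bound borrows unary
encoding of integers by cuts \cite{Ishikawa}, dithering \cite{GS}, and the
composition of sawtooth functions \cite{Telgarsky}.

\subsection{Submodular Functions and Level Sets}

We use the following form of the minimum norm theorem. It goes back to
Fujishige \cite{Fujishige}; see also \cite[Chapter 8]{Bach} and \cite{KM}.

\begin{theorem}[Level Sets]\label{th:level}
Fix $\lambda>0$ and $y\in\Reals^n$.
\begin{parts}
\item A vector $u$ solves \eqref{eq:R} if and only if $(y-u)(S)\le\lambda f(S)$
  for all $S$, with equality for every set $\{u\ge\beta\}$, $\beta\in\Reals$.
\item The sets $\{u>\beta\}$ and $\{u\ge\beta\}$ are the smallest and the largest
  minimizer of
  \begin{equation}\label{eq:F}
    F_{\lambda,\beta}(S)=\lambda f(S)+\beta|S|-y(S).
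  \end{equation}
\end{parts}
\end{theorem}

We record two standard consequences. First, part I for $S$ and $V\setminus S$
gives
\begin{equation}\label{eq:flux}
  |(y-u)(S)|\le\lambda f(S).
\end{equation}
Second, $u$ is nondecreasing in $y$. Indeed, let $y\le y'$, and let $S,S'$ be the
smallest minimizers of the corresponding functions $F,F'$. Submodularity gives
$F(S\cap S')+F'(S\cup S')\le F(S)+F'(S')$, so $S\cap S'$ minimizes $F$ and
$S\subseteq S'$. A constant $y$ gives $u=y$, so $y\in[0,1]^n$ implies
$u\in[0,1]^n$.

\section{The Combinatorial Structure of the Path}
\label{sec:structure}

A \emph{block} is a maximal set of coordinates on which $u$ is constant. If $A$
is a block and $S$ is the set of coordinates above it, then theorem
\ref{th:level} gives its value as
\begin{equation}\label{eq:block}
  u_A=\bar y_A-\lambda\,\frac{f(S\cup A)-f(S)}{|A|}.
\end{equation}
By the same theorem, the pairs $(\lambda,y)$ that produce a given ordered list
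of blocks are described by finitely many linear inequalities. Hence every line
in $(\lambda,y)$-space divides into finitely many intervals, on each of which
this list is constant.

\subsection{Merges and Splits}

Let $\Sigma$ be the finite set of all differences of two numbers of the form
$(f(S\cup A)-f(S))/|A|$. Call $y$ \emph{generic} if
\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item $\bar y_A\ne\bar y_B$ for all distinct nonempty sets $A,B$, and
\item for each $\lambda>0$, at most one unordered pair of disjoint nonempty sets
  satisfies $\bar y_A-\bar y_B\in\lambda\Sigma$.
\end{enumerate}
Different disjoint pairs $\{A,B\}$ give linear forms $\bar y_A-\bar y_B$ that
are not proportional. So the nongeneric vectors lie in finitely many
hyperplanes, and all our random observations are generic almost surely.

\begin{lemma}[Structure of Knots]\label{lem:knots}
Let $y$ be generic.
\begin{parts}
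\item For all but finitely many $\lambda$, every block is connected in $G$.
\item For each $\lambda$, at most one pair $\{A,B\}$ of sets are distinct blocks
  immediately on one side of $\lambda$ and have equal values at $\lambda$. If
  $\lambda$ is a knot, this pair exists, and $A\cup B$ is a block on the other
  side.
\item Let $f$ be a cut function and $xz$ an edge. If $u_x-u_z$ has opposite
  nonzero signs at the ends of an interval, then the interval contains a knot.
\end{parts}
\end{lemma}

\begin{proof}
Suppose a block is the union of disjoint nonempty sets $A,B$ with no edge
between them, and let $S$ lie above it. The inequalities of theorem
\ref{th:level} are tight for $S$ and $S\cup A\cup B$. By \eqref{eq:additive}
they are also tight for $S\cup A$ and $S\cup B$. Thus \eqref{eq:block} holds for
$A$ and for $B$, and $0\ne\bar y_A-\bar y_B\in\lambda\Sigma$. This leaves
finitely many $\lambda$, proving I.

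By continuity, the blocks on either side of $\lambda$ refine those at $\lambda$.
By \eqref{eq:block} and (G2), each side divides at most one block, into two
parts, and the pair is the same if both sides do so. Suppose the two sides have
the same blocks. Then on both sides, block $A$ follows the line through
$(0,\bar y_A)$ and $(\lambda,u_A(\lambda))$, so there is no knot. This proves II.

For III, suppose there is no knot. Then the blocks $A\ni x$ and $B\ni z$ cross,
and by II no other pair changes order at that moment. By \eqref{eq:block}, the
slope of $A$ changes by $2|A|^{-1}\sum_{i\in A,j\in B}w_{ij}>0$ in absolute
value, a contradiction.
\end{proof}

Thus a knot has two \emph{parts} $A$ and $B$, whose union is connected. The
\emph{upper} part is the one with the larger value on the side where they
differ. The \emph{speed} and the \emph{strength} of the knot are
\[
  v=|\bar y_A-\bar y_B|,\qquad \omega=|A|\,|B|\,v.
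\]
By \eqref{eq:block}, $v$ is the rate at which the parts approach or leave each
other, measured in $\ln\lambda$.

\subsection{An Area Bound}

\begin{theorem}[Total Strength]\label{th:area}
For generic $y\in[0,1]^n$, the strengths of all knots sum to at most $n^2$.
\end{theorem}

\begin{proof}
Map each set $S$ to the point $\pi(S)=(|S|,y(S))$. These points lie in the
triangle $\{(k,t):0\le t\le k\le n\}$, which has area $n^2/2$.

Consider a knot $\lambda$ at which the upper part $A$ meets $B$ at the value
$\beta$, and let $S=\{u(\lambda)>\beta\}$. On the side where the parts differ,
$S$, $S\cup A$ and $S\cup A\cup B$ are superlevel sets, at heights tending to
$\beta$. By continuity all three minimize $F_{\lambda,\beta}$. Their images span
a triangle $T$ of area $\frac12\big||A|y(B)-|B|y(A)\big|=\omega/2$. The affine
function
\[
  \ell(k,t)=\big(t-\beta k+\min F_{\lambda,\beta}\big)/\lambda
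\]
satisfies $\ell(\pi(S'))\le f(S')$ for every $S'$, with equality for these three
sets.

Let $T'$ and $\ell'$ belong to a second knot $\lambda'$. Comparing values at the
vertices gives $\ell\ge\ell'$ on $T$ and $\ell'\ge\ell$ on $T'$. If the interiors
of $T$ and $T'$ met, then $\ell=\ell'$ on an open set, which forces
$\lambda=\lambda'$. So the interiors are disjoint, and we sum the areas.
\end{proof}

The theorem leaves room for any number of weak knots. We use the noise to
control these.

\section{Arbitrary Weights and the Effect of Noise}
\label{sec:noise}

In this section and the next, $y$ is $\phi$-smooth, and integrals in $\lambda$
run over $(0,\infty)$. The values of $f$ can span arbitrarily many orders of
magnitude. We first show that a single coordinate nevertheless has little room
to move.

\subsection{Cores and Clusters}

Let $\kappa(i,j)=\min\{f(S):i\in S,\ j\notin S\}$. As for graphs \cite{GH},
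$\kappa$ is symmetric and
$\kappa(i,k)\ge\min\{\kappa(i,j),\kappa(j,k)\}$, because a set separating $i$
from $k$ separates $j$ from one of them. Hence the sets
\[
  C_x(\lambda)=\{x\}\cup\{j\ne x:\lambda\kappa(x,j)>n\}
\]
partition $V$. We call them \emph{cores}, and write $c_x=|C_x|$. Put
$K=(n\phi)^{12}$, and call $U_x(\lambda)=C_x(K\lambda)$ the \emph{cluster} of $x$.
Define
\[
  \rho_x=\min\Big\{1,\frac{|U_x|-c_x}{c_x}\Big\},\qquad
  Z(\lambda)=\sum_{i<j}\lambda\kappa(i,j)\,\ind\{\lambda\kappa(i,j)\le n\},\qquad
  \zeta(\lambda)=\frac{Z(K\lambda)}{K}.
\]
All of these objects are deterministic. Let $\Lambda=\ln K\cdot\log_2n$, so that
$\Lambda=O(\log^2(n\phi))$.

\begin{lemma}[Scales]\label{lem:scales}
Let $y\in[0,1]^n$.
\begin{parts}
\item $u(\lambda)$ is constant on each core.
\item $|(y-u)(S)|\le Z$ for each union $S$ of cores, and $|(y-u)(U)|\le\zeta$ for
  each cluster $U$.
\item $\int\rho_x\dl\le\Lambda$ and $\int Z\dl\le n^3$. Both $\sup\zeta$ and
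  $\int\zeta\dl$ are at most $n^3/K$.
\end{parts}
\end{lemma}

\begin{proof}
If $u_i>u_j$, then $S=\{u\ge u_i\}$ gives
$\lambda\kappa(i,j)\le\lambda f(S)=(y-u)(S)\le n$. This proves I.

Let $S_{ij}$ attain $\kappa(i,j)$. Then
$S=\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$. A nonnegative submodular function
is subadditive under both union and intersection, so
$f(S)\le\sum_{i\in S,j\notin S}\kappa(i,j)$. Together with \eqref{eq:flux}, this
proves II.

We have $\rho_x(\lambda)\le\log_2c_x(K\lambda)-\log_2c_x(\lambda)$. Each jump of
the nondecreasing function $\log_2c_x$ contributes to this difference on an
interval of logarithmic length $\ln K$, and the jumps sum to at most $\log_2n$.
Finally, each term of $Z$ is at most $n$ and has integral at most $n$.
\end{proof}

The cores change at finitely many fixed values of $\lambda$, and almost surely
none of these is a knot. So both parts of every knot are unions of cores. Call a
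knot \emph{local} if each part lies within a single cluster.

Consider a local knot at the value $\beta$, with $x\in A$ and $z\in B$. Then
$C_x\subseteq A\subseteq U_x$. Since $|y_i-u_i|\le1$, we get
$|A||\bar y_A-\beta|\le\zeta+|U_x\setminus A|$, and so
$|\bar y_A-\beta|\le\rho_x+\zeta$. The same argument for $B$ gives
\begin{equation}\label{eq:speed}
  v\le\rho_x+\rho_z+2\zeta .
\end{equation}

\subsection{The Rate of Knots at a Pair of Vertices}

A knot \emph{separates} $x$ and $z$ if they lie in different parts. In that case
$A$ denotes the part containing $x$, and $B$ the part containing $z$.

\begin{lemma}[Rate of Knots]\label{lem:rate}
Fix $x\ne z$.
\begin{parts}
\item Let $h(\lambda)\ge0$ be a measurable function of $\lambda$ and of the
  observations outside $C_x(\lambda)$. Then
  \[
    \E\sum_{\text{knots separating }x,z}\frac{\sqrt{c_x}\;h}{|A|\,v}
    \;\le\;3\phi\int\E h\,\dl .
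  \]
\item At a knot $\lambda$ separating $x$ and $z$, replace all observations on
  $C_x(\lambda)$ by $1$ if $A$ is the upper part, and by $0$ otherwise. The new
  solution at $\lambda$ is still constant on $B$.
\end{parts}
\end{lemma}

\begin{proof}
See appendix \ref{app:rate}.
\end{proof}

The reason for the lemma is that, for fixed $\lambda$, moving the observations
on $C_x$ joins $x$ to $z$ at most once and releases it at most once. The factor
$\sqrt{c_x}$ comes from the noise accumulated in the core. It is needed for the
exponent $2/3$ to survive arbitrary weights.

\begin{lemma}\label{lem:nonlocal}
The expected number of knots that are not local is at most $24$.
\end{lemma}

\begin{proof}
See appendix \ref{app:rate}.
\end{proof}

\section{Upper Bounds on the Size of the Path}
\label{sec:upper}

\begin{lemma}[Weak Knots]\label{lem:weak}
Fix $x\ne z$ and $q>0$, and let $\psi=\min\{q,\sqrt q\}$. The expected number of
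local knots of strength at most $q$ that separate $x$ and $z$ is at most
$36\phi\Lambda\psi+24/n^2$.
\end{lemma}

\begin{proof}
We claim that every such knot satisfies
\begin{equation}\label{eq:weak}
  p:=\min\Big\{\frac{|A|v}{\sqrt{c_x}},\frac{|B|v}{\sqrt{c_z}}\Big\}
  \;\le\;h:=3\psi(\rho_x+\rho_z)+4n\zeta .
\end{equation}
Let $k=\min\{|A|,|B|\}$, so that $p\le kv$. By symmetry, assume
$\rho_x\ge\rho_z$.

If $\rho_x=1$, then $kv\le\omega$ and $(kv)^2\le k^2v\le\omega$ give $p\le\psi$.
If $\rho_x\le\zeta$, then \eqref{eq:speed} gives $p\le4n\zeta$.

In the remaining case $\zeta<\rho_x<1$, and \eqref{eq:speed} gives
$v\le4\rho_x$. Since $c_x\rho_x$ is a positive integer, $\rho_x\ge1/|A|$. Hence
\[
  p\le kv\le|B|v=\omega/|A|\le q\rho_x.
\]
Also $|A|\le2c_x$ and $|B|\le2c_z$, so
$p^2\le2kv^2\le2(q\rho_x)(4\rho_x)=8q\rho_x^2$. This proves \eqref{eq:weak}.

Apply lemma \ref{lem:rate} with this $h$ to $(x,z)$ and to $(z,x)$. Each of our
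knots contributes at least $1$ to one of the two sums. By lemma
\ref{lem:scales}, their expected number is at most
$6\phi(6\psi\Lambda+4n^4/K)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:upper}]
The union of the parts of a knot is connected, so every knot separates the ends
of some edge. Theorem \ref{th:area} and lemmas \ref{lem:nonlocal} and
\ref{lem:weak} give, for every $q>0$,
\[
  \E N\le n^2/q+36\,\phi m\Lambda\min\{q,\sqrt q\}+48 .
\]
Taking $q=(n^2/(\phi m\Lambda))^{2/3}$ proves I. Taking
$q=n/\sqrt{\phi m\Lambda}$ proves II.

For III we use an elimination forest. There is a rooted forest on $V$ of depth
$D=O(\mathrm{tw}\log n)$ in which every edge of $G$ joins a vertex to one of its
ancestors \cite{BGHK}. A set connected in $G$ then contains a vertex that is an
ancestor of all its other vertices. For a local knot, let $z$ be this vertex of
the union of its parts, and let $A$ be the part not containing $z$. Charge
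$1/|A|$ to each pair $(x,z)$ with $x\in A$, for a total charge of $1$.

At most $nD$ pairs can be charged. By \eqref{eq:speed}, we have
$1/|A|\le h/(|A|v)$ for $h=\rho_x+\rho_z+2\zeta$. Lemma \ref{lem:rate} bounds the
expected charge of a pair by $3\phi(2\Lambda+2)$, and III follows. Part IV is a
truncation argument, given in appendix \ref{app:gauss}.
\end{proof}

The bounds carry over to the graph-guided LASSO, which has an additional
sparsity term.

\begin{corollary}[Graph-Guided LASSO]
Let $f$ be a cut function, and add $\lambda w_1\|u\|_1$ to the objective of
\eqref{eq:R}, with $w_1\ge0$. Almost surely the resulting path has at most
$5N+2n$ knots.
\end{corollary}

\begin{proof}
The new solution is $u(\lambda)$ soft-thresholded at $\lambda w_1$
\cite{FHHT,Hoefling}. Each knot of $u$ creates at most two blocks, so the blocks
trace at most $n+2N$ line segments. Each segment crosses the two lines
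$\pm\lambda w_1$ at most twice in total.
\end{proof}

\section{Graphs with Many Knots}
\label{sec:lower}

Fix $n,m,\phi$ as in theorem \ref{th:lower}, with $n$ large, and put
\[
  J=\big(n^2/(\phi m)\big)^{1/3}\ge1.
\]
For the upper bound to be tight, blocks of about $J$ vertices must meet about
$\phi J$ times across each edge. This requires placing them with accuracy
$1/(\phi J)$, whereas the average of a fixed set of $J$ observations has error
$1/(\phi\sqrt J)$. We therefore let the optimization select each block from a
much larger pool of vertices. The vertices it does not select remain available
for blocks at other heights and at other values of $\lambda$.

Below, $n^{o(1)}$ denotes a factor between $e^{-C\sqrt{\ln n}\ln\ln n}$ and
$e^{C\sqrt{\ln n}\ln\ln n}$ for an absolute constant $C$. Until the last step we
assume that the noise is i.i.d., symmetric, has a density, and satisfies
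\begin{equation}\label{eq:small}
  |\varepsilon_i|\le\nu/2,\qquad\text{where }\nu=2\phi^{-1}(\ln n)^{-3}.
\end{equation}

\subsection{Encoding Biases by Augmentation}

Replace $(\beta,\lambda)$ by the coordinates
\[
  s=(\tfrac12-\beta)/\lambda,\qquad t=(1/\lambda-1)/16,
\]
and restrict attention to $|s|,|t|\le\frac1{100}$. Then
$0.84\le1/\lambda\le1.16$. The \emph{energy} $F_{\lambda,\beta}(S)/\lambda$ is the
weight of the cut minus the sum over $S$ of the \emph{fields}
$(y_i-\beta)/\lambda$. Write $\xi_i=\varepsilon_i/\lambda$, so $|\xi_i|\le\nu$.

A vertex with signal $\frac34$ has field above $\frac1{10}$, and a vertex with
signal $\frac14$ has field below $-\frac1{10}$. Suppose such a vertex has a
single edge, of weight $w\le\frac1{10}$. It then belongs to every minimizer, or
to none, respectively, and its only effect is to add $w$, or $-w$, to the field
of its neighbor. We can therefore add any constant \emph{bias} $c$ to the field
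of a vertex, using $\lceil10|c|\rceil$ pendant vertices. From now on we mention
only the biases.

A vertex with signal $\frac12$ and bias $c$ has field $s+c+\xi$. A vertex with
signal $\frac12\pm\frac1{16}$ and bias $\mp\frac1{16}$ has field $s\pm t+\xi$.

\subsection{Modules}

Let $b=\lceil e^{\sqrt{\ln n}}\rceil$. Let $d_1,d_2\ge0$ be the largest integers
with $(1000b)^{d_1}\le\phi$ and $b^{d_2}\le J$, and put
$d=d_1+d_2\le2\sqrt{\ln n}$. The construction has $d$ stages. The \emph{gain} of
stage $\ell$ is $\gamma_\ell=1$ for $\ell\le d_1$, and
$\gamma_\ell=b\lceil\ln n\rceil^5$ for $\ell>d_1$. Starting from
$H_0=\frac1{100}$ and $M_0=\Gamma_0=1$, set
\[
  H_\ell=\frac{\gamma_\ell H_{\ell-1}}{1000\,b},\qquad \Delta_\ell=100H_\ell,\qquad
  M_\ell=\gamma_\ell M_{\ell-1}+2,\qquad \Gamma_\ell=\gamma_\ell\Gamma_{\ell-1}.
\]
The error allowance is $R_\ell=(2\ell+1)\nu$ for $\ell\le d_1$, and
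$R_\ell=H_\ell/\ln n$ afterwards. For large $n$,
\begin{equation}\label{eq:params}
  \frac1{100\phi}\le H_\ell\le n^{o(1)},\qquad
  \nu\le R_\ell\le\frac{H_\ell}{\ln n},\qquad
  1\le\frac{M_\ell}{\Gamma_\ell}\le2\ell+1 .
\end{equation}

Define sets of \emph{heights} and \emph{times} by $\Scal_0=\Tcal_0=\{0\}$ and
\[
  \Scal_\ell=\Big\{\bar s+\frac{2\alpha\Delta_\ell}{M_\ell-1}:
     \bar s\in\Scal_{\ell-1},\ |\alpha|\le b\Big\},\qquad
  \Tcal_\ell=\Big\{\bar t+\frac{6\tau\Delta_\ell}{\Gamma_\ell}:
     \bar t\in\Tcal_{\ell-1},\ |\tau|\le b\Big\},
\]
where $\alpha$ and $\tau$ are integers. The \emph{cell} of
$(\bar s,\bar t)\in\Scal_\ell\times\Tcal_\ell$ is the rectangle
\[
  M_\ell|s-\bar s|\le H_\ell,\qquad\Gamma_\ell|t-\bar t|\le H_\ell .
\]
Since $(600b+1)H_\ell/\gamma_\ell\le H_{\ell-1}$, each cell lies inside the cell
from which it arose. By induction, distinct heights differ by at least
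$200H_\ell/M_\ell$, distinct times differ by at least $200H_\ell/\Gamma_\ell$, and
$|\Scal_\ell|=|\Tcal_\ell|=(2b+1)^\ell$.

A \emph{module} of stage $\ell$ is a graph with a sign $\pm$ and one
\emph{output} vertex for each height in $\Scal_\ell$. At stage $0$ it is a single
vertex with field $s\pm t+\xi$. At stage $\ell\ge1$, write $\gamma=\gamma_\ell$,
$\Delta=\Delta_\ell$ and $w=H_{\ell-1}/b$, and proceed as follows.
\begin{enumerate}[label={\bf\arabic*.},itemsep=2pt]
\item Take two families of $10b\gamma$ disjoint modules of stage $\ell-1$, the
  \emph{children}. The first family has the sign of the new module, and the
  second has the opposite sign. In each family, assign each \emph{offset}
  $i\in\{-5b,\dots,5b-1\}$ to $\gamma$ children. Add the bias $2wi$ to all outputs
  of a child with offset $i$.
\item For each $\bar s\in\Scal_{\ell-1}$, create a \emph{gadget} with three rows
  of vertices $P_k,Q_k,X_k$, $-3b\le k<3b$. They have signal $\frac12$ and biases
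  \begin{align*}
    P_k&:\ -\bar s-2\gamma wk-(6k+1)\Delta,\\
    Q_k&:\ -\bar s-2\gamma wk-(6k+4)\Delta,\\
    X_k&:\ -\bar s-k\Delta/(M_\ell-1)-(2k+1)\Delta .
  \end{align*}
\item Join every vertex of row $P$ to output $\bar s$ of every child in the first
  family, with weight $w$. Join row $Q$ to the second family in the same way.
  Join every vertex of row $X$ to every vertex of rows $P$ and $Q$, with weight
  $\Delta$.
\item For $|\alpha|\le b$, make $X_{2\alpha}$ the output of height
  $\bar s+2\alpha\Delta/(M_\ell-1)$.
\end{enumerate}
Every bias is at most $n^{o(1)}$ in absolute value, so each gadget accounts for at
most $n^{o(1)}$ vertices and edges. A module of stage $d$ therefore has at most
\begin{equation}\label{eq:size}
  n^{o(1)}\prod_{\ell=1}^d20b\gamma_\ell=\phi J^2\,n^{o(1)}
\end{equation}
vertices and edges. It has $T:=(2b+1)^d=\phi J\,n^{o(1)}$ outputs.

Informally, rows $P$ and $Q$ count the next digit of the two signals that reach
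them. Row $X$ adds these digits and passes the remainder of the first signal to
the appropriate output. As a result, each output behaves like a single vertex,
once for every time in $\Tcal_\ell$. Put $\delta_\ell=n^\ell e^{-(\ln n)^2}$, which
is smaller than any fixed negative power of $n$.

\begin{lemma}[Behavior of a Module]\label{lem:module}
Fix a module of stage $\ell\le d$ and sign $\pm$, and a point $(s,t)$ in the cell
of $(\bar s,\bar t)\in\Scal_\ell\times\Tcal_\ell$. Let $x$ be the output of height
$\bar s$, and let
\[
  \mu=M_\ell(s-\bar s)\pm\Gamma_\ell(t-\bar t).
\]
There is a function $g$ of the noise in the module, with $|g-\mu|\le\sqrt n$ and
$|\E g-\mu|\le\delta_\ell$, such that the following hold with probability at least
$1-\delta_\ell$.
\begin{parts}
\item $|g-\mu|\le R_\ell$.
\item Add arbitrary fields $e$ to the outputs, with $\|e\|_\infty\le16H_\ell$.
  Then $x$ belongs to every minimizer of the energy if $g+e_x>0$, and to none if
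  $g+e_x<0$.
\end{parts}
\end{lemma}

\begin{proof}
See appendix \ref{app:module}.
\end{proof}

\subsection{Joining the Modules}

\begin{proof}[Proof of theorem \ref{th:lower}]
Note that $(\phi J^2)^3=\phi n^4/m^2\le n^3$. Let $L=\lceil n/(\phi J^2)\rceil$,
and let $G_0$ be the disjoint union of $L$ modules of stage $d$ of each sign.
Call $(x,z)$ a \emph{link} if $x$ and $z$ are outputs of the same height, in a
positive and a negative module respectively. There are $TL^2$ links. Let
$G_\eta$ be $G_0$ with an edge of weight $\eta$ on each link.

\medskip\noindent{\bf Step 1: Crossings in $G_0$.}
Put $h=H_d/M_d$. Apply lemma \ref{lem:module}, with $e=0$, to every module at the
points $(\bar s,\bar t\pm h)$, for all $(\bar s,\bar t)\in\Scal_d\times\Tcal_d$.
All of its conclusions hold with probability $1-o(1)$, and we assume that they
do. At these points $|\mu|\ge H_d/(2d+1)>R_d$, so $g$ has the sign of $\mu$.

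Write $s_x(t)=(\frac12-u_x(\lambda))/\lambda$. By theorem \ref{th:level}, $x$ is
in every minimizer when $s>s_x(t)$, in none when $s<s_x(t)$, and in only some
when $s=s_x(t)$. Hence, for a link $(x,z)$ of height $\bar s$ and any
$\bar t\in\Tcal_d$,
\[
  s_x(\bar t+h)<\bar s<s_x(\bar t-h),\qquad s_z(\bar t-h)<\bar s<s_z(\bar t+h).
\]
The function $u_x-u_z$ has finitely many zeros, by part I of lemma
\ref{lem:knots}. So it changes sign at some point of $(\bar t-h,\bar t+h)$. Choose
one such crossing for each link and each $\bar t$.

We claim that these $T^2L^2$ crossings occur at distinct values of $\lambda$. The
intervals for different $\bar t$ are disjoint, so fix $\bar t$. By
\eqref{eq:block}, the slopes of $s_x$ have the form $16(\frac12-\bar y_A)$, and so
lie in $[-8,8]$. Therefore $|s_x-\bar s|\le16h$ on the whole interval. Distinct
heights differ by at least $200h$, so outputs of different heights never have
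equal values there. Now suppose two links cross at the same $\lambda$. By lemma
\ref{lem:knots}, only one pair of blocks meets at $\lambda$, and each of the two
blocks lies in a single module. The links thus join the same two modules at the
same height, so they are equal.

\medskip\noindent{\bf Step 2: Knots in $G_\eta$.}
Surround the crossings by disjoint closed intervals, so small that the relevant
difference $u_x-u_z$ has opposite signs at the two ends. The solution of
\eqref{eq:R} is continuous in the weights, so these signs persist in $G_\eta$ for
small $\eta$. Almost surely $y$ is generic for every $G_{1/k}$, $k\in\mathbb N$.
By part III of lemma \ref{lem:knots}, $G_{1/k}$ then has at least $T^2L^2$ knots
for all large $k$. Fatou's lemma gives a fixed $\eta>0$ for which the expected
number of knots in $[\frac12,2]$ is at least
\[
  \tfrac12T^2L^2=(n/J)^2\,n^{o(1)}=(\phi mn)^{2/3}\,n^{o(1)}.
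\]
By \eqref{eq:size}, $G_0$ has at most $n^{1+o(1)}$ vertices and edges. The number
of links is $TL^2=n^{2+o(1)}/(\phi J^3)=m\,n^{o(1)}$.

\medskip\noindent{\bf Step 3: General noise and exact sizes.}
Now let the noise be as in the theorem, and put $c=\lceil\ln n\rceil^8$. Replace
each vertex by a path of $c$ copies with the same signal. Attach the old edges
to the first copies, with their weights multiplied by $c$. Condition on the
event that every noise variable is at most $\ln n$ in absolute value, and that
every path average is at most $\nu/2$ in absolute value. This event has
probability $1-o(1)$. Given it, the path averages are i.i.d., symmetric, have a
density, and satisfy \eqref{eq:small}.

Give the path edges a sufficiently large weight. By part I of lemma
\ref{lem:scales}, rescaled to the range of the data, $u(\lambda)$ is then constant
on each path for $\lambda\ge\frac14$. On such vectors the objective is a constant
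plus $c$ times the objective of $G_\eta$ with averaged observations. So step 2
applies.

The resulting graph has at most $Wn$ vertices and $Wm$ edges, for a nondecreasing
function $W=W(n)=n^{o(1)}$ with $W\ge1$. To remove this factor, run the
construction with $n'=n/W$, $m'=\min\{m/W,n'^2\}$ and
$\phi'=\min\{\phi,n'^2/m'\}$. These satisfy the hypotheses, and
$\phi'm'n'\ge\phi mn/W^4$.
\end{proof}

\section{Conclusion}

We have determined the smoothed size of the total variation path on weighted
graphs, up to a factor $n^{o(1)}$, throughout the range $2\le\phi\le n^2/m$.
Noise in the observations alone makes the path subquadratic on sparse graphs,
whatever the weights. It makes the path nearly linear on trees, but it does not
do so on all sparse graphs.

Three questions are left open. Our extremal graphs are far from planar, and we
do not know whether the bound $\tilde O(n^{4/3})$ can be improved on the
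two-dimensional grid. We do not know whether part II of theorem \ref{th:upper} is
tight for $\phi\gg n^2/m$. Finally, our bounds do not cover the full model of
\cite{KM}, in which each coordinate has its own convex piecewise-linear penalty.

\appendix
\section{Proofs}

\subsection{Proofs for the Rate of Knots}
\label{app:rate}

\begin{proof}[Proof of lemma \ref{lem:rate}]
It suffices to treat an open interval $I$ on which $C=C_x(\lambda)$ is constant
and does not contain $z$, and then to sum over such intervals. Let $c=|C|$. We
consider the knots whose upper part is $A$. The others are handled by the
symmetry $y\mapsto1-y$.

For $\lambda\in I$, the minimization in \eqref{eq:R} can be restricted to vectors
that are constant on $C$. So the solution depends on the observations in $C$ only
through $\eta=\bar y_C$. Condition on the observations outside $C$, and let
$u(\lambda,\eta)$ be the solution with $y\equiv\eta$ on $C$, for $\eta\in[0,1]$.

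Let $\eta<\eta'\le1$. By \eqref{eq:block}, $u_x$ is strictly increasing in $\eta$.
Moreover,
\begin{equation}\label{eq:frozen}
  u_j(\lambda,\eta)<u_x(\lambda,\eta)\quad\Longrightarrow\quad
  u_j(\lambda,\eta')=u_j(\lambda,\eta).
\end{equation}
To see this, take any $\beta<u_x(\lambda,\eta)$. All minimizers of
$F_{\lambda,\beta}$ contain $C$. Raising $\eta$ to $\eta'$ lowers
$F_{\lambda,\beta}(S)$ by $(\eta'-\eta)|S\cap C|$, which is largest on the sets
containing $C$. So the minimizers do not change, and neither does the set
$\{u>\beta\}$. This gives \eqref{eq:frozen}.

Call $(\lambda,\eta)$ a \emph{contact} with parts $A\ni x$ and $B\ni z$ if the path
$u(\cdot,\eta)$ has the block $A\cup B$ on one side of $\lambda$, and the block $A$
above the block $B$ on the other. At a contact, apply \eqref{eq:frozen} on the
second side and pass to the limit. This shows that
$u_j(\lambda,\eta')=u_j(\lambda,\eta)$ for all $j\in B$ and $\eta'>\eta$, which
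proves II. It also gives $u_x(\lambda,\eta')>u_z(\lambda,\eta')$, so
$(\lambda,\eta')$ is not a contact. Thus \emph{each $\lambda$ belongs to at most one
contact}.

By \eqref{eq:block} and (G1), each knot under consideration is a contact with
$\bar y_A-\bar y_B=\lambda a$ for some $a\in\Sigma\setminus\{0\}$. For fixed
$(A,B,a)$, this equation defines an affine bijection between $\lambda$ and $\eta$,
with
\[
  \Big|\frac{d\eta}{d\lambda}\Big|=\frac{|A|\,|a|}{c}=\frac{|A|\,v}{c\,\lambda}.
\]
Let $I_{A,B,a}\subseteq I$ be the set of $\lambda$ that belong to a contact with
these data. These sets are pairwise disjoint, because $\lambda$ determines the
contact and the contact determines $(A,B,a)$. Changing variables on each line, and
summing over the contacts with $v\ne0$, we get
\[
  \int_0^1\sum_{\lambda:\,(\lambda,\eta)\text{ a contact}}
  \frac{c\,h(\lambda)}{|A|\,v}\;d\eta
  =\sum_{A,B,a}\int_{I_{A,B,a}}h\,\dl\le\int_Ih\,\dl .
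\]

We now use the following fact \cite[Theorem 1.2]{RV}. If independent variables
$y_i$ have densities at most $\phi$ and $\sum a_i^2=1$, then $\sum a_iy_i$ has
density at most $\sqrt2\,\phi$. Hence $\eta$ has density at most $\sqrt{2c}\,\phi$.
Multiply the last display by this bound, divide by $\sqrt c$, and average over the
observations outside $C$. The two orientations together give the constant
$2\sqrt2<3$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:nonlocal}]
Fix $\lambda$, and take $i,j$ in different clusters. Fix all observations other
than $y_i$, at any values in $[0,1]$. As $y_i$ increases, all coordinates of $u$
are nondecreasing. By \eqref{eq:block}, $u_j$ increases at rate at least $1/n$
almost everywhere on the set where $u_i=u_j$. On the other hand, $u(U_j)$ stays
within $\zeta$ of $y(U_j)$, which does not involve $y_i$. So the set of $y_i$ with
$u_i=u_j$ has length at most $2n\zeta$, and probability at most $2\phi n^4/K$.

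Let $\mathcal B_x(\lambda)$ be the event that, after setting $y\equiv0$ or
$y\equiv1$ on $C_x(\lambda)$, two vertices outside $C_x(\lambda)$ and in different
clusters have equal values. This event depends only on the observations outside
$C_x(\lambda)$. By a union bound, its probability is at most $4\phi n^6/K$.

For a knot that is not local, name the parts so that $B$ meets two clusters, and
choose $x\in A$ and $z\in B$. By part II of lemma \ref{lem:rate},
$\mathcal B_x(\lambda)$ occurs. Both parts are unions of cores, so lemma
\ref{lem:scales} gives $v\le2Z$. Apply part I of lemma \ref{lem:rate} with
$h=2nZ\,\ind_{\mathcal B_x}$, and sum over $(x,z)$. The expected number of such
knots is at most
\[
  n^2\cdot3\phi\cdot2n\cdot n^3\cdot4\phi n^6/K\le24. \qedhere
\]
\end{proof}

\subsection{Proof for Gaussian Noise}
\label{app:gauss}

\begin{proof}[Proof of theorem \ref{th:upper}, part IV]
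Write $y=\theta+\sigma z$ with $z$ standard normal, and let $a_0=2\sqrt{\ln n}$.
Given $\|z\|_\infty\le a_0$, the observations are independent, lie in an interval of
length $1+2a_0\sigma$, and have densities at most $1/\sigma$. After rescaling they
are $O(\phi)$-smooth, so parts I--III apply.

The rest of the sample space is covered by the events
$\{\|z\|_\infty\le a,\ |z_i|>a/2\}$, where $i\in V$ and $a=2^ja_0$ with $j\ge1$. Each
is a product event of probability at most $2e^{-a^2/8}$. Given it, the coordinates
of $z$ are independent with densities $O(a)$, so the rescaled observations are
$O(a^2\phi)$-smooth. The bounds in I--III then grow by a factor $O(a^4)$. Since
$\sum_{j\ge1}n\,a^4e^{-a^2/8}=O(1)$, the claim follows.
\end{proof}

\subsection{Proof of Correctness for the Modules}
\label{app:module}

\begin{proof}[Proof of lemma \ref{lem:module}]
We use induction on $\ell$. For $\ell=0$, take $g=s\pm t+\xi$. For $\ell\ge1$ we
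treat the sign $+$. The other sign follows by negating $t$, $\bar t$ and $\tau$
below, since $\Tcal_\ell$ is symmetric.

Unsubscripted $H,\Delta,M,\Gamma,\gamma$ refer to stage $\ell$. Denote the center of
the given cell by
\[
  \bar s'=\bar s+\frac{2\alpha\Delta}{M-1},\qquad
  \bar t'=\bar t+\frac{6\tau\Delta}{\Gamma},
\]
with $(\bar s,\bar t)\in\Scal_{\ell-1}\times\Tcal_{\ell-1}$. Thus
$\mu=M(s-\bar s')+\Gamma(t-\bar t')$, and $x$ is the vertex $X_{2\alpha}$ of the
gadget of $\bar s$. The point $(s,t)$ also lies in the cell of $(\bar s,\bar t)$. The
induction hypothesis gives a variable $g_j$ for each child $j$. These are i.i.d.\
within each family, with nominal values
\[
  \mu_\pm=M_{\ell-1}(s-\bar s)\pm\Gamma_{\ell-1}(t-\bar t),\qquad|\mu_\pm|\le2bw .
\]

\medskip\noindent{\bf Step 1: The children respond almost linearly.}
Let $[z]_w$ denote the projection of $z$ onto $[-w,w]$. The offsets are chosen so
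that
\begin{equation}\label{eq:dither}
  \sum_{i=-5b}^{5b-1}[\,z+(2i+1)w\,]_w=[z]_{10bw}\qquad\text{for all }z\in\Reals.
\end{equation}
Indeed, both sides vanish at $0$, and the intervals on which the summands have slope
$1$ tile $[-10bw,10bw]$. Let $i_j$ be the offset of child $j$. For $-3b\le k<3b$,
define
\[
  D_P(k)=\sum_{j\text{ in the first family}}[\,g_j+(2i_j+2k+1)w\,]_w
  \;-\;\gamma(\mu_++2wk).
\]
Define $D_Q(k)$ in the same way from the second family and $\mu_-$. Let $D$ be any
one of these $12b$ variables. Since $|\mu_\pm+2wk|\le8bw$, we always have
$|D|\le18\gamma bw\le n^{o(1)}$.

The $g_j$ in a family have a common law, so \eqref{eq:dither} gives
\[
  \E D=\gamma\big(\E[g_j+2wk]_{10bw}-\mu_\pm-2wk\big).
\]
The projection here has no effect when $|g_j-\mu_\pm|\le R_{\ell-1}\le bw$, and it
always moves its argument by at most $\sqrt n$. Hence
$|\E D|\le\gamma(1+\sqrt n)\delta_{\ell-1}\le\delta_\ell$.

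We claim that, with probability at least $1-\delta_\ell$, all children satisfy I and
II, and
\begin{equation}\label{eq:dev}
  |D_P(k)|,\ |D_Q(k)|\le R_\ell-2\nu\qquad\text{for all }k.
\end{equation}
If $\ell\le d_1$, then $\gamma=1$. When the children satisfy I, monotonicity and
\eqref{eq:dither} give $|D|\le R_{\ell-1}=R_\ell-2\nu$. If $\ell>d_1$, the sum in $D$
has $10b\gamma$ independent terms in $[-w,w]$, where $w=1000H/\gamma$. Hoeffding's
inequality gives
\[
  \Pr\Big(|D-\E D|>\frac{H}{2\ln n}\Big)
  \le2\exp\Big(-\frac{\gamma}{8\cdot10^7\,b\,(\ln n)^2}\Big)\le e^{-(\ln n)^2},
\]
and $H/(2\ln n)+\delta_\ell\le R_\ell-2\nu$ by \eqref{eq:params}. In both cases the
total failure probability is at most
$20b\gamma\,\delta_{\ell-1}+12b\,e^{-(\ln n)^2}\le\delta_\ell$, proving the claim.

Now set
\[
  g=\mu+D_P(\alpha+\tau)+\xi_{P_{\alpha+\tau}}+\xi_{X_{2\alpha}} .
\]
The noise has mean zero, so $|g-\mu|\le\sqrt n$ and $|\E g-\mu|\le\delta_\ell$. On the
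event of the claim, I holds. It remains to prove II on that event.

\medskip\noindent{\bf Step 2: Reduction to three integers.}
Take a minimizer $S$ of the energy with the added fields $e$. Within a row of our
gadget, all vertices have the same neighbors and weights, and their fields strictly
decrease with the index. Indeed, consecutive biases differ by at least $200H$, while
noise and added fields change a difference by at most $34H$. By an exchange argument,
$S$ meets each row in an initial segment. So it contains the vertices of $P$, $Q$ and
$X$ with indices below $k$, $l$ and $a$ respectively, for some integers
$k,l,a\in[-3b,3b]$.

Keep the other gadgets as they are in $S$. Let $\mathcal E(k,l,a)$ be the energy after
minimizing over all children. The triple belonging to $S$ minimizes $\mathcal E$, and
we now compute this function up to an additive constant.

The edges of weight $\Delta$ contribute $-2\Delta a(k+l)$. The edges from row $P$ to
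child $j$ contribute $wk$, and they add $2wk$ to the field of its output $\bar s$. The
total added field on that output is $2w(i_j+k)$. This is at most $16bw=16H_{\ell-1}$
in absolute value, and the same bound holds on the other outputs of the child. The
derivative of a minimum energy with respect to the field of a vertex is $-1$ or $0$,
according as the vertex is in all minimizers or in none. By II for the child, its total
contribution is therefore
\[
  wk-\max\{0,\;g_j+2w(i_j+k)\}.
\]
When $k$ increases by one, this changes by $-[\,g_j+(2i_j+2k+1)w\,]_w$. The same
computation applies to row $Q$. Finally, since $M-1=\gamma M_{\ell-1}+1$,
\[
  (s-\bar s)+\gamma\mu_\pm=(2\alpha\pm6\tau)\Delta+(M-1)(s-\bar s')\pm\Gamma(t-\bar t').
\]
Adding the fields of the gadget, we find that $\mathcal E+2\Delta a(k+l)$ is a sum of
three functions, of $k$, $l$ and $a$ separately. Their forward increments are
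\begin{align*}
  &(6k+1-2\alpha-6\tau)\Delta-r_P(k),\\
  &(6l+4-2\alpha+6\tau)\Delta-r_Q(l),\\
  &(2a+1)\Delta+(a-2\alpha)\Delta/(M-1)-r_X(a),
\end{align*}
where
\begin{align*}
  r_P(k)&=(M-1)(s-\bar s')+\Gamma(t-\bar t')+D_P(k)+\xi_{P_k},\\
  r_Q(l)&=(M-1)(s-\bar s')-\Gamma(t-\bar t')+D_Q(l)+\xi_{Q_l},\\
  r_X(a)&=(s-\bar s')+e_{X_a}+\xi_{X_a}.
\end{align*}
Here $e_{X_a}=0$ if $X_a$ is not an output. By \eqref{eq:dev} and the definition of the
cell, all of these remainders are at most $18H$ in absolute value.

\medskip\noindent{\bf Step 3: Only two triples can be optimal.}
Write $(k,l,a)=(\alpha+\tau,\ \alpha-\tau,\ 2\alpha)+(z_1,z_2,z_3)$, and regard
$\mathcal E$ as a function of $z\in\mathbb Z^3$. On summing the increments, the explicit
terms in $\alpha$ and $\tau$ cancel against those from $-2\Delta a(k+l)$. What remains is
\[
  \mathcal E(z)-\mathcal E(0)=\Delta\,\Phi(z)+\frac{\Delta\,z_3(z_3-1)}{2(M-1)}-r(z).
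\]
Here $r(z)$ is a signed sum of $\|z\|_1$ remainders, so $|r(z)|\le18H\|z\|_1$, and
\begin{align*}
  \Phi(z)&=3z_1^2-2z_1+3z_2^2+z_2+z_3^2-2z_3(z_1+z_2)\\
  &=(z_3-z_1-z_2)^2+(z_1-z_2)(z_1-z_2-1)+z_1(z_1-1)+z_2^2 .
\end{align*}
The four summands in the last line are nonnegative integers. They all vanish exactly at
$z=0$ and $z=(1,0,1)$. Moreover,
$\Phi(z)\ge|z_3-z_1-z_2|+|z_1|+|z_2|-1$. So every other $z$ satisfies
$\|z\|_1\le2\Phi(z)+2\le4\Phi(z)$, and
\[
  \mathcal E(z)-\mathcal E(0)\ge100H\,\Phi(z)-72H\,\Phi(z)>0 .
\]
Thus $S$ corresponds to $z=0$ or to $z=(1,0,1)$, and it contains $x=X_{2\alpha}$ exactly
in the second case. Since
\[
  \mathcal E(1,0,1)-\mathcal E(0)=-r_P(\alpha+\tau)-r_X(2\alpha)=-(g+e_x),
\]
part II follows.
\end{proof}

\end{document}
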